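\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Debiasing Samples from Online Learning\\ Using Only a Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a bandit experiment with $T$ rounds, the sample average of an inferior arm typically has a bias of order $1/\log T$. Corrections based on propensity scores or on the bootstrap require the algorithm that collected the data. We show that a bound on its regret is enough. The rewards may be Gaussian or have arbitrary distributions on $[0,1]$. For each $\beta\in(0,1)$ we construct a single resampling estimator whose bias is at most $T^{-\beta+o(1)}$ after \emph{every} algorithm with subpolynomial regret, at every instance with a unique best arm. Its variance is asymptotically that of an i.i.d.\ average of $1-\beta$ times the Lai--Robbins number of samples. A matching lower bound holds at each such instance and for each such algorithm. Thus, when an asymptotically optimal algorithm is known only through its regret, the decay exponent of the bias and the best attainable efficiency add up to one. We also give a finite-sample guarantee that covers all algorithms and needs no gap between the arms.
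\end{abstract}

\section{Introduction}

A bandit algorithm decides how often to sample an arm by looking at that arm's rewards, so the sample averages in its log are biased \cite{nie,shinsign,shinrisk}. The effect fades slowly. Under UCB an inferior arm is pulled about $\log T$ times in $T$ rounds, and its bias is of order $1/\log T$ \cite{wang}.

Chen, Gao and Xiong \cite{cgx} asked for a correction that works for any adaptive policy, randomized or not, when the reward distributions are unknown. They proposed to rerun the policy in a bootstrap world. Their analysis covers two-armed Explore-Then-Commit (ETC), where the bias decays exponentially in the length of the exploration phase. They left open UCB, Thompson sampling and finite-sample guarantees. We take up their question with a different resampling scheme. It turns out that exponential decay in the sample size can be had after every low-regret algorithm, even an unknown one, and that the best decay rate can be determined exactly.

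\textbf{Motivating Example.} An analyst receives the logs of many trials of the same two treatments. Each site used a sound bandit algorithm, but its priors, tuning constants and batch sizes were not recorded. The analyst wants the mean response to the inferior treatment. Pooling the sample averages reduces their variance and leaves their bias, which dominates once there are more than about $\log T$ trials. There are no propensity scores to invert and no code to rerun. The first response of each trial is unbiased, but it is only one observation. How much of each log can safely be used?

Low regret is itself a constraint on the log. An algorithm cannot afford to abandon an arm before it has strong evidence against it. Hence, except on an event of polynomially small probability, its log contains the whole exploration phase of a sequential ETC rule that asks for somewhat weaker evidence. The analyst chooses this rule and can therefore remove its bias exactly.

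\textbf{Our Contribution.} The estimator has three steps.
\begin{enumerate}
\item Estimate the best mean reward from the most frequently pulled arm.
\item Read the rewards of the target arm in order. Stop when the log-likelihood evidence that this arm is inferior reaches a threshold $L$.
\item Resample these rewards without replacement, keep the orderings on which the rule stops at the same time, and average their first entries.
\end{enumerate}
No step refers to the algorithm that produced the log. The analysis assumes nothing about its form, such as an index structure, monotonicity, randomization or stability of the pull counts. Let $\sigma_k^2$ be the reward variance of an inferior arm $k$, and let $\log T/D_k$ be its Lai--Robbins number of pulls.

\textbf{Informal Result}: suppose the best arm is unique and all we know about the algorithm is that its regret is at most $T^{1-\alpha+o(1)}$. For $0<\beta<\alpha\le1$, the smallest variance compatible with a bias of at most $T^{-\beta+o(1)}$ is
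\[
(1+o(1))\,\frac{\sigma_k^2D_k}{(\alpha-\beta)\log T}.
\]
Theorem~\ref{thm:upper} attains this value and Theorem~\ref{thm:lower} is the converse. Theorem~\ref{thm:finite} is the finite-sample version. Under the usual finite-time regret bounds it yields a bias smaller than every power of $1/\log T$, with no first-order loss of efficiency after an asymptotically optimal algorithm (Corollary~\ref{cor:efficient}).

\textbf{Related Work.} The sign and size of the bias are studied in \cite{nie,shinsign,shinrisk}. Wang, Chen and Lu \cite{wang} find its leading term for stable index algorithms, which suggests an algorithm-specific first-order correction. Limit laws of sample averages are known for UCB \cite{khamaru} and Thompson sampling \cite{han}.

Most debiasing methods use the algorithm. They weight by propensity scores \cite{bowden,hadad}, maximize a conditional likelihood \cite{nie}, make the data collection differentially private \cite{neel}, or simulate the policy \cite{cgx}. The closest work in its aim is the $W$-decorrelation of Deshpande, Mackey, Syrgkanis and Taddy \cite{deshpande}, which applies to general adaptive linear models. It needs only a high-probability lower bound on the sample sizes, supplied in advance, and makes the squared bias negligible relative to the variance. For a low-regret algorithm the right lower bound depends on the unknown instance. To our knowledge, no earlier estimator combines a polynomially small bias with a variance of order $1/\log T$ using only a regret guarantee, and no lower bound for this problem was known. The trade-off in \cite{simchi}, between regret and estimation error, concerns the choice of the design.

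Several of our tools are classical. The change of measure is that of Lai and Robbins \cite{lr} and Burnetas and Katehakis \cite{bk}; see \cite{salomon} for polynomial regret and \cite{fan} for its consequences for tail probabilities. The dual formula for bounded rewards is due to Honda and Takemura \cite{ht}. Sequential ETC rules are studied in \cite{gkl}, and stopping at an information threshold to obtain valid inference appears in \cite{ls}. Step~3 is the unbiased estimator of Girshick, Mosteller and Savage \cite{gms} and Blackwell \cite{blackwell} for a known stopping rule. Replaying one policy on the log of another is used in \cite{meng}, where missing rewards are drawn from the environment. What we add is the use of the regret lower bound as a guarantee that a known rule can be completed inside the log of an unknown algorithm, and the proof that no estimator does better.

\textbf{Notations.} We write $x_T\le T^{b+o(1)}$ if $\limsup_T\log x_T/\log T\le b$, and $\|\cdot\|_p$ for the $L^p$ norm. Limits are taken as $T\to\infty$ with the instance and the algorithm fixed. Unspecified constants may depend on both.

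\section{Problem Formulation}

There are $K\ge2$ arms. An instance is a vector $\nu=(P_1,\dots,P_K)\in\M^K$, where $\M$ is one of the following models:
\begin{itemize}
\item \emph{Gaussian}: the laws $N(\mu,1)$, $\mu\in\mathbb R$. We set $\bar u=\infty$.
\item \emph{Bounded}: all laws on $[0,1]$ with mean less than one, or all Bernoulli laws with mean less than one. We set $\bar u=1$.
\end{itemize}
Arm $j$ has mean $\mu_j$, variance $\sigma_j^2$ and gap $\Delta_j=\mu^*-\mu_j$, where $\mu^*=\max_j\mu_j$. It is \emph{inferior} if $\Delta_j>0$. Its $i$-th pull returns $X_{j,i}\sim P_j$, and all these variables are independent. We call $(X_{j,i})_{i\ge1}$ the stack of arm $j$ and write $\bar X_{j,n}$ for the average of its first $n$ entries.

An algorithm $\pi$ chooses arms using the past observations, the horizon $T$ and an independent random seed. If it pulls arm $j$ a total of $N_j$ times, its regret is $R_T(\nu)=\sum_j\Delta_j\E N_j$. For $0<\alpha\le1$ let
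\[
\Pi_\alpha=\{\pi:\ R_T(\nu)\le T^{1-\alpha+o(1)}\text{ for every }\nu\in\M^K\}.
\]
The class $\Pi_1$ consists of the consistent algorithms of Lai and Robbins. It contains the standard versions of UCB, KL-UCB and Thompson sampling for these models \cite{book}.

We estimate $\mu_k$ for a fixed arm $k$, and abbreviate $X_i=X_{k,i}$ and $\bar X_n=\bar X_{k,n}$. An \emph{estimator} is a function of the log of actions and rewards and of its own independent seed.

\subsection{The Exploration Guaranteed by Low Regret}

For $u<\bar u$ define
\[
\ell_{\lambda,u}(x)=
\begin{cases}
\lambda(u-x)-\lambda^2/2,\quad \lambda\ge0, &\text{Gaussian rewards},\\[2pt]
\log\big(1-\lambda+\lambda\frac{1-x}{1-u}\big),\quad 0\le\lambda\le1, &\text{bounded rewards}.
\end{cases}
\]
For a law $F$, and for the stack of arm $k$, put
\[
D(F,u)=\sup_\lambda\int\ell_{\lambda,u}\,dF,\qquad
Z_n(u)=\sup_\lambda\sum_{i=1}^n\ell_{\lambda,u}(X_i).
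\]
We set $Z_0=0$, and $Z_n(u)=\infty$ if $n\ge1$ and $u\ge\bar u$. For Gaussian rewards, $Z_n(u)=n(u-\bar X_n)_+^2/2$.

Suppose $P\in\M$ has mean less than $u<\bar u$. Then $D(P,u)$ is the minimum of $\KL(P,Q)$ over $Q\in\M$ with mean at least $u$. There is a minimizer with mean $u$ that satisfies $dP=e^{\ell_{\lambda,u}}dQ$ for some $\lambda$ (see \cite{ht} and Lemma~\ref{lem:D}). For an inferior arm we write $D_k=D(P_k,\mu^*)$. An algorithm is \emph{asymptotically optimal} if $\E N_k\sim\log T/D_k$ for every inferior arm of every instance.

For $\mu^*<v<\bar u$, let $\nu^v$ be the instance in which $P_k$ is replaced by this minimizer at level $v$. The next lemma says that an algorithm rarely abandons arm $k$ while the evidence against it is weak.

\begin{lemma}\label{lem:change}
For every algorithm, instance, horizon, $v\in(\mu^*,\bar u)$ and $z\ge0$,
\[
\PR_\nu\big(N_k\le T/2,\ Z_{N_k}(v)\le z\big)\le\frac{2e^zR_T(\nu^v)}{(v-\mu^*)T}.
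\]
\end{lemma}

\subsection{Use Resampling without Replacement for Debiasing}

Given a threshold $L>0$, define the stopping rule
\[
\tau(u)=\min\{n\ge1:Z_n(u)\ge L\}\wedge\lfloor T/2\rfloor .
\]
It is nonincreasing in $u$. Algorithm~\ref{alg} applies it at a level slightly above an estimate of $\mu^*$. The level is rounded to a randomly shifted grid, so that with high probability it does not depend on the data.

\begin{algorithm}[ht]
\caption{Debiasing the log of an unknown algorithm}\label{alg}
\begin{algorithmic}[1]
\Require The log of $T$ actions and rewards, the target arm $k$
\State Parameters: threshold $L>0$, grid width $\eta>0$
\State Let $J$ be a most frequently pulled arm, $s=\lceil T/K\rceil$ and $Y=\bar X_{J,s}$
\State Draw $\xi$ uniformly from $[0,\eta)$, and let $\rho(y)=\min\{x\in\xi+\eta\mathbb Z:x\ge y+\eta\}$
\State Set $U=\rho(Y)$, and run the rule $\tau=\tau(U)$ on the logged rewards of arm $k$
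\If{the rewards run out before the rule stops}
\State \Return $\tilde\mu_k=\bar X_{N_k}$, or $0$ if $N_k=0$
\EndIf
\State Among the $\tau!$ orderings of $X_1,\dots,X_\tau$, keep those on which the rule stops exactly at $\tau$
\State \Return $\tilde\mu_k=$ the average of the first entries of the kept orderings
\end{algorithmic}
\end{algorithm}

The orderings need not be enumerated. One can draw them at random until a prescribed number have been kept. This leaves the expectation of the estimator unchanged and only adds Monte Carlo variance.

\section{Theoretical Results for Unknown Algorithms}

We first note that a bias of order $1/\log T$ is not peculiar to UCB. Let $\nu_h$ be the instance $\nu$ with $P_k$ replaced by its exponential tilt $P_{k,h}(dx)\propto e^{hx}P_k(dx)$. Let $\mu_k(h)$ be the mean of $P_{k,h}$, and write $\PR_h$ and $\E_h$ for probabilities and expectations under $\nu_h$.

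\begin{proposition}\label{prop:raw}
Consider any asymptotically optimal algorithm that pulls each arm at least once. Suppose $\sigma_k>0$, $h_1<h_2$, and arm $k$ is inferior in $\nu$ and in $\nu_{h_2}$. Then
\[
\log T\int_{h_1}^{h_2}\big(\E_h\bar X_{N_k}-\mu_k(h)\big)\,dh\ \longrightarrow\ D(P_{k,h_2},\mu^*)-D(P_{k,h_1},\mu^*)<0 .
\]
\end{proposition}

\subsection{Finite Horizon}

The first theorem places no condition on the algorithm or on the gaps. In particular, arm $k$ may be optimal or tied with another arm. Put $G=(\Delta_k+2\eta)^2$ for Gaussian rewards and $G=\log\frac{1-\mu_k}{1-\mu^*-2\eta}$ for bounded rewards.

\begin{theorem}\label{thm:finite}
Let $T\ge3$ and $\mu^*+2\eta<\bar u$. There is a random variable $\mu_k^\circ$, determined by the stack of arm $k$ and by $\xi$, such that $\E\mu_k^\circ=\mu_k$ and the following hold.
\begin{enumerate}
\item[(a)] Under every algorithm,
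\[
\PR(\tilde\mu_k\ne\mu_k^\circ)\le p:=\frac{2e^LR_T(\nu^{\mu^*+\eta})+KR_T(\nu)+K\sqrt T}{\eta T}.
\]
Consequently $|\E\tilde\mu_k-\mu_k|\le p$ for bounded rewards. For Gaussian rewards the bias is at most $Cp\log T$, where $C$ depends only on $\mu_k$, provided $p\ge1/T$.
\item[(b)] For every integer $m$ with $1\le m\le\min\{T/2,\,1+L/(2G)\}$,
\[
\|\mu_k^\circ-\mu_k\|_2\le\frac{\sigma_k}{\sqrt m}+3\big(me^{-L/4}\big)^{1/4}.
\]
\end{enumerate}
\end{theorem}

For example, take bounded rewards and any algorithm with worst-case regret $T^{1/2+o(1)}$. Let $\beta<1/2$, $L=(1/2-\beta)\log T$ and $\eta=1/\log T$. Then the bias of every arm is at most $T^{-\beta+o(1)}$, uniformly over all instances with $\mu^*<1-2\eta$.

To prove Theorem~\ref{thm:finite}, we let $\mu_k^\circ$ be the output that Algorithm~\ref{alg} would give with $Y=\mu^*$ and an unlimited stack. Part (a) then follows from Lemma~\ref{lem:change}. Part (b) rests on the observation that exchanging two early rewards rarely changes the stopping time. See Appendix~\ref{app:finite}.

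\subsection{The Decay Rate of the Bias}

For a fixed inferior arm we can identify the exact constant in the variance.

\begin{theorem}\label{thm:upper}
Let $0<\beta<\alpha\le1$, $L=(\alpha-\beta)\log T$ and $\eta=1/\log T$. The following hold for every $\pi\in\Pi_\alpha$, every instance and every inferior arm $k$.
\begin{enumerate}
\item[(a)] If the best arm is unique, or if $\beta\le1/2$, then $|\E\tilde\mu_k-\mu_k|\le T^{-\beta+o(1)}$.
\item[(b)] With the nonrandom sample size $n_k=\lceil L/D_k\rceil$, we have $\|\tilde\mu_k-\bar X_{n_k}\|_2=o(n_k^{-1/2})$. In particular,
\[
\log T\cdot\E(\tilde\mu_k-\mu_k)^2\to\frac{\sigma_k^2D_k}{\alpha-\beta},
\qquad
\sqrt{n_k}\,(\tilde\mu_k-\mu_k)\Rightarrow N(0,\sigma_k^2).
\]
\end{enumerate}
\end{theorem}

Three consequences are worth noting.
\begin{itemize}
\item The bias is exponentially small in the sample size $n_k$, as it is for ETC in \cite{cgx}.
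\item The limit law is the same for all algorithms in $\Pi_\alpha$, even those for which $N_k$ does not concentrate. The estimates of different inferior arms are asymptotically independent.
\item In the motivating example, with finitely many algorithms in use, pooling keeps reducing the mean squared error up to $T^{2\beta-o(1)}$ trials.
\end{itemize}

A quantitative regret bound allows $\beta$ to tend to zero with $T$.

\begin{corollary}\label{cor:efficient}
Suppose there are constants $C$ and $a$ such that
\[
R_T(\nu)\le C(\log T)^a\sum_{j:\Delta_j>0}(\Delta_j+\Delta_j^{-a})\qquad\text{for all $\nu$ and $T\ge3$}.
\]
Take $L=\log T-\log T/\log\log T$ and $\eta=1/\log T$. Then every arm of every instance satisfies
\[
|\E\tilde\mu_k-\mu_k|\le\exp\Big(-(1+o(1))\frac{\log T}{\log\log T}\Big),
\]
and every inferior arm satisfies $\log T\cdot\E(\tilde\mu_k-\mu_k)^2\to\sigma_k^2D_k$.
\end{corollary}

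The estimator does not use $C$ or $a$. The hypothesis holds for the asymptotically optimal Gaussian UCB and for Bernoulli KL-UCB \cite[Chapters 8 and 10]{book}. For these algorithms the mean squared error is $(\sigma_k^2+o(1))/\E N_k$, as if all the samples had been collected nonadaptively. Both results are proved in Appendix~\ref{app:upper}.

\subsection{A Matching Lower Bound}

Algorithm~\ref{alg} discards the rewards after time $\tau$. The next theorem shows that no estimator with the same bias guarantee can profit from them, however many there are.

\begin{theorem}\label{thm:lower}
Let $0<\beta<\alpha\le1$ and $\pi\in\Pi_\alpha$, and let $k$ be an inferior arm of $\nu$. Let $\Pi(\pi)\subset\Pi_\alpha$ consist of the algorithms whose regret exceeds that of $\pi$ by at most $O(T^{1-\alpha})$ at every instance. Suppose that estimators $\delta_T$ and some $h_0>0$ satisfy
\[
|\E_h\delta_T-\mu_k(h)|\le T^{-\beta+o(1)}\qquad\text{and}\qquad\E_h\delta_T^2=O(1)
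\]
under each algorithm in $\Pi(\pi)$ and for each fixed $|h|\le h_0$. Then, under $\pi$ and $\nu$ themselves,
\[
\liminf_{T\to\infty}\ \log T\cdot\Var(\delta_T)\ge\frac{\sigma_k^2D_k}{\alpha-\beta}.
\]
\end{theorem}

The hypotheses need not hold uniformly in $h$ or in the algorithm, and $\delta_T$ may be tailored to $\pi$ and $\nu$. Still, there is no exceptional set of instances at which the bound can be beaten.

Take $\alpha=1$ and let $\pi$ be asymptotically optimal. Every algorithm in $\Pi(\pi)$ then has regret at most an additive constant above that of $\pi$. Define the efficiency of $\delta_T$ as $\sigma_k^2/(\E N_k\Var\delta_T)$. At an instance with a unique best arm and $\sigma_k>0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that its best limiting value at bias exponent $\beta$ is exactly $1-\beta$.

To prove Theorem~\ref{thm:lower}, we fix $\gamma<\beta$ and add a rare ETC-like branch to $\pi$. With probability of order $T^{-\gamma}$, arm $k$ is dropped after $m\approx(\alpha-\gamma)\log T/D_k$ pulls. This costs little regret. Since the branch is much more likely than $T^{-\beta}$, the estimator must be nearly unbiased on it. A second version of the branch shows that the estimator has nearly the same covariance with the first $m$ rewards whether or not the branch is taken. This forces a variance of at least about $\sigma_k^2/m$. See Appendix~\ref{app:lower}.

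\section{Conclusions, Limitations and Future Research}

A regret guarantee can replace knowledge of the bandit algorithm for the purpose of debiasing. It reduces the bias of an inferior arm from order $1/\log T$ to a power of $1/T$, and the price in variance is determined exactly.

The aim here is a small bias. For a single experiment, the sample average may well have the smaller mean squared error. We report no simulations, and the constants in Theorem~\ref{thm:finite} are too large to be informative at horizons such as $T=100$. We also do not analyze the bootstrap estimator of \cite{cgx} itself.

The sharp trade-off concerns inferior arms with fixed gaps, and for $\beta>1/2$ it assumes a unique best arm. The algorithms constructed in the lower bound know the horizon. It would be interesting to find the trade-off for gaps that shrink with $T$, and for linear bandits, where low regret constrains the design matrix and not the individual pull counts.

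\appendix

\section{Auxiliary Lemmas}

All laws in $\M$ are $1$-subgaussian. We call $\lambda$ \emph{regular} if the model is Gaussian, or if it is bounded and $\lambda<1$. For regular $\lambda$ the variable $\ell_{\lambda,u}(X_1)$ is Gaussian or bounded, so Hoeffding's inequality applies to its sums.

\begin{lemma}\label{lem:D}
Let $X_i\sim P\in\M$ have mean $\mu<u<\bar u$, and put $d=D(P,u)$.
\begin{enumerate}
\item[(a)] We have $0<d<\infty$, and $d$ is also the supremum over regular $\lambda$. There are a maximizer $\lambda$ and a law $Q\in\M$ with mean $u$ such that $dP=e^{\ell_{\lambda,u}}dQ$.
\item[(b)] If $Q'\in\M$ has mean at least $u$, then $\int e^{\ell_{\lambda,u}}dQ'\le1$ for all $\lambda$.
\item[(c)] For each $\epsilon>0$ there is $v\in(u,\bar u)$ such that $D(F,u)\le D(F,v)\le(1+\epsilon)D(F,u)+\epsilon$ for every $F$ that belongs to $\M$ or is an empirical law of rewards.
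\item[(d)] For all $m\ge1$ and $z>0$, $\PR(\max_{n<m}Z_n(\mu)\ge z)\le me^{-z}$.
\item[(e)] For each $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $z$,
\[
\PR\Big(\max_{n\le(1-\epsilon)z/d}Z_n(u)\ge z\Big)\le e^{-cz},\qquad
\PR(Z_n(u)<z)\le e^{-cn}\quad\text{for all }n\ge(1+\epsilon)z/d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the Gaussian model take $\lambda=u-\mu$ and $Q=N(u,1)$.

In the bounded model let $w(x)=(1-x)/(1-u)$ and $f(\lambda)=\int\log(1-\lambda+\lambda w)\,dP$. This function is concave, bounded above and upper semicontinuous on $[0,1]$, with $f(0)=0$ and $f'(0)>0$. So it attains a positive maximum. Concavity gives $f(\lambda)\ge\lambda f(1)$, so regular values of $\lambda$ suffice for the supremum. For $\lambda<1$,
\[
\int e^{-\ell_{\lambda,u}}dP=1-\lambda f'(\lambda),\qquad \int(w-1)e^{-\ell_{\lambda,u}}dP=f'(\lambda).
\]
If the maximum is attained at some $\lambda<1$, then $Q=e^{-\ell_{\lambda,u}}P$ is a probability law with $\int w\,dQ=1$, that is, with mean $u$. Otherwise $P(\{1\})=0$ and $f'\ge0$ on $(0,1)$, so Fatou's lemma gives $b:=\int w^{-1}dP\le1$. In this case take $Q=w^{-1}P$ plus an atom of mass $1-b$ at $1$. Since $w(1)=0$, we have $w\,dQ=dP$ and $\int w\,dQ=1$. In both cases $Q$ is Bernoulli if $P$ is.

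(b) If $Q'$ has mean $\mu'$, the integral is $e^{\lambda(u-\mu')}$ in the Gaussian model and $1-\lambda+\lambda\frac{1-\mu'}{1-u}$ in the bounded model. Together with (a) and Jensen's inequality, this also gives $\KL(P,Q')\ge d=\KL(P,Q)$.

(c) The function $\ell_{\lambda,u}$ is nondecreasing in $u$. For any $u_1\le u_2<\bar u$, the definitions give
\begin{equation}\label{eq:shift}
\sqrt{D(F,u_2)}\le\sqrt{D(F,u_1)}+\frac{u_2-u_1}{\sqrt2},\qquad
D(F,u_2)\le D(F,u_1)+\log\frac{1-u_1}{1-u_2}
\end{equation}
in the Gaussian and the bounded model, respectively. The claim follows.

(d) In the Gaussian model $\PR(Z_n(\mu)\ge z)\le e^{-z}$, and we take a union bound. In the bounded model we use the mixture argument of \cite{cover}. The product $\prod_{i\le n}e^{\ell_{\lambda,\mu}(X_i)}$ is a nonnegative combination of the functions $\lambda^j(1-\lambda)^{n-j}$. Each of them is at most $\binom nj^{-1}$, which is $n+1$ times its integral over $[0,1]$. Hence
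\[
e^{Z_n(\mu)}\le(n+1)\int_0^1\prod_{i\le n}e^{\ell_{\lambda,\mu}(X_i)}\,d\lambda .
\]
The integral is a nonnegative martingale with mean one, and Ville's inequality applies.

(e) For the second bound, choose a regular $\lambda$ with $\int\ell_{\lambda,u}dP>d/(1+\epsilon)$. Then use $Z_n(u)\ge\sum_{i\le n}\ell_{\lambda,u}(X_i)$ and Hoeffding's inequality.

For the first bound, suppose $n\le(1-\epsilon)z/d$ and $Z_n(u)\ge z$. In the Gaussian model, \eqref{eq:shift} gives $Z_n(\mu)\ge(1-\sqrt{1-\epsilon})^2z$, and we apply (d). In the bounded model let $\epsilon'=\epsilon d/2$. The relatively open sets
\[
\{\lambda:\ \lambda<e^{\epsilon'}\lambda',\ 1-\lambda<e^{\epsilon'}(1-\lambda')\},\qquad\lambda'\in(0,1),
\]
cover $[0,1]$. Hence there is a finite set $\Lambda\subset(0,1)$ such that
\[
Z_n(u)\le\epsilon'n+\max_{\lambda'\in\Lambda}\sum_{i\le n}\ell_{\lambda',u}(X_i).
\]
Each summand has mean at most $d$, and $n(d+\epsilon')\le(1-\epsilon/2)z$. So one of the sums exceeds its mean by at least $\epsilon z/2$. Hoeffding's inequality and a union bound over $n$ and $\lambda'$ finish the proof.
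\end{proof}

For a fixed level $u$, let $\theta(u)$ be the average in the last line of Algorithm~\ref{alg}, computed from the unlimited stack with the rule $\tau=\tau(u)$.

\begin{lemma}\label{lem:swap}
We have $\E\theta(u)=\mu_k$. For every $m\ge1$,
\begin{align}
\|\theta(u)-\mu_k\|_2&\le\sigma_k/\sqrt m+3\,\PR(\tau<m)^{1/4},\label{eq:swap1}\\
\|\theta(u)-\bar X_m\|_2&\le\frac{\sigma_k}{m}\sqrt{\E|\tau-m|}+3\,\PR(\tau<m)^{1/4}.\label{eq:swap2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the $\sigma$-field generated by $\tau$ and the unordered collection $X_1,\dots,X_\tau$. Given the unordered collection $X_1,\dots,X_n$, all its orderings are equally likely. Conditioning further on $\tau=n$ leaves the kept orderings equally likely. Thus $\theta(u)=\E[X_1\mid\mathcal S]$, which has mean $\mu_k$.

Fix $j\le m$ and exchange $X_1$ with $X_j$. This preserves the law of the stack. Let $B_j$ be the event that $\tau\ge m$ both before and after the exchange. The exchange does not alter $Z_n(u)$ for $n\ge m$. On $B_j$ it therefore preserves both $\tau$ and the unordered collection. It also preserves $B_j$, and it changes the sign of $X_1-X_j$. Hence $\E[(X_1-X_j)\I_{B_j}\mid\mathcal S]=0$.

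Since $\E(X_1-X_j)^4\le12$ and $\PR(B_j^c)\le2\PR(\tau<m)$, we obtain
\[
\|\E[X_1-X_j\mid\mathcal S]\|_2\le\|(X_1-X_j)\I_{B_j^c}\|_2\le3\,\PR(\tau<m)^{1/4}.
\]
Averaging over $j\le m$ gives the same bound for $\|\theta(u)-\E[\bar X_m\mid\mathcal S]\|_2$. Conditional expectation is a contraction in $L^2$, so \eqref{eq:swap1} follows.

Let $S_n=\sum_{i\le n}(X_i-\mu_k)$. The variable $\mu_k+S_\tau/m$ is $\mathcal S$-measurable, so
\[
\|\E[\bar X_m\mid\mathcal S]-\bar X_m\|_2\le\|S_\tau-S_m\|_2/m=\sigma_k\sqrt{\E|\tau-m|}/m .
\]
The equality holds because $S_\tau-S_m=\sum_i(\I_{\{i\le\tau\}}-\I_{\{i\le m\}})(X_i-\mu_k)$ has predictable coefficients. This proves \eqref{eq:swap2}.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $T\ge3$. Suppose $U'$ is a random level and $\PR(\tilde\mu_k\ne\theta(U'))\le p$. Then
\[
\E|\tilde\mu_k-\theta(U')|^r\le C(p+1/T)\log T\qquad\text{for } r=1,2,
\]
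where $C$ depends only on $\mu_k$. For bounded rewards the left side is at most $p$.
\end{lemma}

\begin{proof}
For bounded rewards both variables lie in $[0,1]$. For Gaussian rewards both are at most $V=\max_{i\le T}|X_i|$ in absolute value. With $b=|\mu_k|+3\sqrt{\log T}$, the left side is at most $(2b)^rp+2^r\E[V^r;V>b]$. By a union bound and the Cauchy--Schwarz inequality,
\[
\E[V^r;V>b]\le T\|X_1\|_{2r}^r\,(2T^{-9/2})^{1/2}\le C/T.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:change}}

\begin{proof}
The event $\{N_k=n,\ Z_n(v)\le z\}$ is determined by $X_1,\dots,X_n$, the other stacks and the seed. By Lemma~\ref{lem:D}(a), the likelihood ratio of these variables under $\nu$ against $\nu^v$ is $\exp\sum_{i\le n}\ell_{\lambda,v}(X_i)\le e^{Z_n(v)}$. Summing over $0\le n\le T/2$ bounds the probability in the lemma by $e^z\PR_{\nu^v}(N_k\le T/2)$.

Under $\nu^v$ every arm other than $k$ has a gap of at least $v-\mu^*$. Hence
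\[
R_T(\nu^v)\ge(v-\mu^*)\,\frac T2\,\PR_{\nu^v}(N_k\le T/2).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:raw}}

\begin{proof}
The score of the log with respect to $h$ is $N_k(\bar X_{N_k}-\mu_k(h))$. Since $1\le N_k\le T$, we may differentiate under the expectation. This gives the known identity (see, e.g., \cite{coad})
\[
\frac{d}{dh}\E_h[1/N_k]=\E_h\bar X_{N_k}-\mu_k(h).
\]
It suffices to show that $\log T\cdot\E[1/N_k]\to D_k$ at any instance where arm $k$ is inferior. Jensen's inequality gives the lower bound.

For the upper bound fix $v\in(\mu^*,\bar u)$ and $\epsilon\in(0,1)$. Put $z=(1-\epsilon)\log T$ and $m=(1-\epsilon)z/D(P_k,v)$. Lemmas~\ref{lem:change} and~\ref{lem:D}(e) give
\[
\PR(N_k\le m)\le e^{-cz}+T^{-\epsilon+o(1)}=o(1/\log T).
\]
Thus $\limsup_T\log T\cdot\E[1/N_k]\le D(P_k,v)/(1-\epsilon)^2$. Now let $\epsilon\downarrow0$ and $v\downarrow\mu^*$, using Lemma~\ref{lem:D}(c).

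To see that the limit is negative, let $\ell=\ell_{\lambda,\mu^*}$ attain $D(P_{k,h_2},\mu^*)$. Then $\lambda>0$, so $\ell$ is strictly decreasing. As $\sigma_k>0$, its mean is strictly larger under $P_{k,h_1}$ than under $P_{k,h_2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
Let $U^\circ=\rho(\mu^*)\in[\mu^*+\eta,\mu^*+2\eta)$ and $\mu_k^\circ=\theta(U^\circ)$. The level $U^\circ$ is independent of the stacks, so $\E\mu_k^\circ=\mu_k$ by Lemma~\ref{lem:swap}.

(a) We have $\tilde\mu_k=\mu_k^\circ$ unless $U\ne U^\circ$ or $N_k<\tau(U^\circ)$. Since $N_J\ge T/K$ and all variances are at most one,
\[
\E|Y-\mu^*|\le\E\Delta_J+\E\max_j|\bar X_{j,s}-\mu_j|\le\frac{KR_T(\nu)}{T}+\sqrt{K/s}.
\]
For fixed $y$ and $y'$ we have $\PR(\rho(y)\ne\rho(y'))\le|y-y'|/\eta$, and $\xi$ is independent of $Y$. Therefore
\begin{equation}\label{eq:level}
\PR(U\ne U^\circ)\le\frac{KR_T(\nu)+K\sqrt T}{\eta T}.
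\end{equation}
If $N_k<\tau(U^\circ)$, then $N_k\le T/2$ and $Z_{N_k}(\mu^*+\eta)\le Z_{N_k}(U^\circ)<L$. Lemma~\ref{lem:change} bounds the probability of this event by $2e^LR_T(\nu^{\mu^*+\eta})/(\eta T)$. Adding the two bounds gives $p$. The bias bounds follow from Lemma~\ref{lem:transfer}.

(b) By \eqref{eq:shift}, for $n<m$,
\[
Z_n(U^\circ)\le2Z_n(\mu_k)+nG\le2Z_n(\mu_k)+L/2 .
\]
Since $m\le\lfloor T/2\rfloor$, the event $\tau(U^\circ)<m$ forces $Z_n(\mu_k)\ge L/4$ for some $n<m$. By Lemma~\ref{lem:D}(d) this has probability at most $me^{-L/4}$. Apply \eqref{eq:swap1} conditionally on $\xi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:efficient}}\label{app:upper}

\begin{lemma}\label{lem:linear}
Let arm $k$ be inferior. If $L\to\infty$, $L=O(\log T)$ and $\eta\to0$, then $\|\mu_k^\circ-\bar X_{n_k}\|_2=o(L^{-1/2})$, where $n_k=\lceil L/D_k\rceil$.
\end{lemma}

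\begin{proof}
Fix $\epsilon\in(0,1/4)$. By Lemma~\ref{lem:D}(c) there is $v\in(\mu^*,\bar u)$ with $D(P_k,v)\le(1+\epsilon)D_k$. Let $m=\lfloor(1-\epsilon)L/D(P_k,v)\rfloor$, so that
\[
(1-2\epsilon)L/D_k-1\le m\le L/D_k .
\]
For large $T$ we have $\mu^*\le U^\circ\le v$, and so $\tau(v)\le\tau(U^\circ)\le\tau(\mu^*)$. Lemma~\ref{lem:D}(e) gives $\PR(\tau(v)<m)\le e^{-cL}$, and $\PR(\tau(\mu^*)>n)\le e^{-cn}$ for $n\ge(1+\epsilon)L/D_k$. Hence, uniformly in $\xi$,
\[
\E\big[|\tau(U^\circ)-m|\ \big|\ \xi\big]\le3\epsilon L/D_k+O(1).
\]
By \eqref{eq:swap2}, $\|\mu_k^\circ-\bar X_m\|_2^2\le C\epsilon/L$ for large $T$, with $C$ independent of $\epsilon$. The same kind of bound holds for $\|\bar X_m-\bar X_{n_k}\|_2^2=\sigma_k^2(1/m-1/n_k)$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Membership in $\Pi_\alpha$ says nothing about instances that vary with $T$, such as $\nu^{\mu^*+\eta}$. We therefore work with a fixed alternative and first show that
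\begin{equation}\label{eq:enough}
\PR(N_k<\tau(\mu^*))\le T^{-\beta+o(1)}.
\end{equation}
By Lemma~\ref{lem:D}(e) there is a constant $C$ such that $\PR(\tau(\mu^*)>C\log T)\le1/T$ for large $T$. Fix $\epsilon>0$, and take $v$ from Lemma~\ref{lem:D}(c) with $u=\mu^*$. If $N_k<\tau(\mu^*)\le C\log T$, then $N_k\le T/2$ and
\[
Z_{N_k}(v)\le(1+\epsilon)L+\epsilon C\log T\le\big(\alpha-\beta+\epsilon(1+C)\big)\log T .
\]
The instance $\nu^v$ is fixed, so $R_T(\nu^v)\le T^{1-\alpha+o(1)}$. By Lemma~\ref{lem:change}, this event has probability at most $T^{-\beta+\epsilon(1+C)+o(1)}$. As $\epsilon$ is arbitrary, \eqref{eq:enough} follows.

Since $\tau(U^\circ)\le\tau(\mu^*)$, the bounds \eqref{eq:level} and \eqref{eq:enough} give
\[
\PR(\tilde\mu_k\ne\mu_k^\circ)\le T^{-\min\{\beta,1/2\}+o(1)}.
\]
Lemmas~\ref{lem:transfer} and~\ref{lem:linear} now prove (b), and also (a) when $\beta\le1/2$.

Suppose finally that $j$ is the unique best arm, and let $U'=\rho(\bar X_{j,s})$. This level is independent of the stack of arm $k$, so $\E\theta(U')=\mu_k$. We have $\tilde\mu_k=\theta(U')$ unless $J\ne j$, or $U'<\mu^*$, or $N_k<\tau(\mu^*)$. The first two events satisfy
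\[
\PR(J\ne j)\le\frac{KR_T(\nu)}{T\min_{i\ne j}\Delta_i}\le T^{-\alpha+o(1)},\qquad
\PR(U'<\mu^*)\le\PR(\bar X_{j,s}<\mu^*-\eta)\le e^{-s\eta^2/2}.
\]
Together with \eqref{eq:enough} and Lemma~\ref{lem:transfer}, this completes the proof of (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:efficient}]
The positive gaps of $\nu^{\mu^*+\eta}$ lie between $\eta$ and $\eta+\max_j\Delta_j$. So both regrets in Theorem~\ref{thm:finite}(a) are $(\log T)^{O(1)}$, and
\[
p\le(\log T)^{O(1)}\big(e^{-\log T/\log\log T}+T^{-1/2}\big).
\]
Lemma~\ref{lem:transfer} gives the bias bound, as well as $\|\tilde\mu_k-\mu_k^\circ\|_2^2=o(1/\log T)$. Since $L\sim\log T$, Lemma~\ref{lem:linear} gives the mean squared error.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The following lemma turns pointwise bias bounds into a bound on a derivative. Its proof is given at the end of this section.

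\begin{lemma}\label{lem:analytic}
Let $r,C>0$ and $0<c<1$. Let the functions $g_T$ be analytic near the disc $|z|\le3r$, real on the real axis, and bounded on the disc by $T^C$. Suppose that $|g_T(h)|\le T^{-c}$ for each $h\in[-r,r]$ and all $T\ge T_0(h)$. Then $g_T'(0)\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\sigma_k>0$. Fix $\gamma\in(0,\beta)$ and $d\in(0,D_k)$. By Lemma~\ref{lem:D}(a) and continuity in $u$, there are $u\in(\mu_k,\mu^*)$ and a regular $\lambda$ such that $\ell=\ell_{\lambda,u}$ has mean greater than $d$ under $P_k$. Decrease $h_0$ so that $\inf_{|h|\le h_0}\int\ell\,dP_{k,h}>d$. Define
\[
m=\Big\lceil\frac{(\alpha-\gamma)\log T}{d}\Big\rceil,\quad q=\lceil(\log T)^2\rceil,\quad
S=\sum_{i\le m}(X_i-\mu_k),\quad A=\Big\{\sum_{i\le m}\ell(X_i)\ge md\Big\}.
\]
By Hoeffding's inequality there is $c_1>0$ such that $\PR_h(A^c)\le T^{-c_1}$ for $|h|\le h_0$. On the other hand, Lemma~\ref{lem:D}(b) and Markov's inequality give
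\begin{equation}\label{eq:rareA}
\PR(A)\le T^{-(\alpha-\gamma)}\quad\text{at every instance where arm $k$ has mean at least $u$.}
\end{equation}

\emph{Step 1: perturbing the algorithm.} Let $j$ be a best arm of $\nu$ and let $t=(u+\mu^*)/2$. These are fixed constants of the construction. For a function $\psi=\psi_T(X_1,\dots,X_m)\in[0,1]$, define $\pi^\psi$ as follows. It follows $\pi$. Right after the $m$-th pull of arm $k$, if $A$ holds, it \emph{switches} with probability $T^{-\gamma}\psi$. After a switch it pulls arm $j$ for $q$ rounds. If these $q$ rewards average more than $t$, it runs UCB afresh on the arms other than $k$. Otherwise it runs UCB afresh on all arms. Everything stops at round $T$. We use a version of UCB with $O(\log T)$ regret on $1$-subgaussian arms \cite[Chapter 8]{book}.

We claim that $\pi^\psi\in\Pi(\pi)$. At any instance $\nu'$, its regret is at most that of $\pi$ plus the expected regret incurred after a switch. The latter is $O(T^{-\gamma}(q+\log T))=o(1)$, apart from the event that arm $k$ is excluded while it is the unique best arm of $\nu'$. We bound the probability of this event in two cases.
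\begin{itemize}
\item If arm $k$ has mean at least $u$, a switch has probability at most $T^{-\alpha}$ by \eqref{eq:rareA}.
\item If arm $k$ has mean less than $u$, then so does arm $j$. Its $q$ rewards average more than $t$ with probability at most $e^{-q(t-u)^2/2}$.
\end{itemize}
In both cases the event contributes $O(T^{1-\alpha})$ to the regret, which proves the claim.

\emph{Step 2: a proxy that uses only $m$ rewards.} Realize all these algorithms on the same stacks and seeds. Let $\delta$ and $N_k$ denote the estimate and the pull count under $\pi$, and let $H=A\cap\{N_k\ge m\}$. On $H$, let $\delta'$ be the estimate that results if the switch is made. It does not depend on $\psi$. The mean of the estimator under $\pi^\psi$ is
\[
\E_h\delta+T^{-\gamma}\E_h[\psi(\delta'-\delta)\I_H].
\]
Its second moment under $\pi^1$ is at least $T^{-\gamma}\E_h[\delta'^2\I_H]$. The hypotheses therefore give, for each fixed $h$ and each sequence $\psi$,
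\begin{equation}\label{eq:branch}
|\E_h[\psi(\delta'-\delta)\I_H]|\le T^{\gamma-\beta+o(1)},\qquad \E_h[\delta'^2\I_H]=O(T^\gamma).
\end{equation}

Let $B\subset H$ be the event that, at the $m$-th pull of arm $k$, the next $q$ unused rewards of arm $j$ average at most $t$. These rewards are independent of the past, so $\PR_h(B)\le e^{-q(\mu^*-t)^2/2}$. Define
\[
W=\delta'\,\I_{H\setminus B}+\delta\,\I_{\{N_k<m\}} .
\]
On $H\setminus B$, arm $k$ is never pulled after the switch. Hence $W$ depends on the stack of arm $k$ only through $X_1,\dots,X_m$. Moreover $\E_hW^2=O(T^\gamma)$, and
\[
W-\delta=(\delta'-\delta)\I_H-\delta'\,\I_B-\delta\,\I_{A^c\cap\{N_k\ge m\}}.
\]
Fix $0<c<\min\{\beta-\gamma,c_1/2\}$. Apply \eqref{eq:branch} to the first term and the Cauchy--Schwarz inequality to the other two. For each $|h|\le h_0$ and each $\psi$, this yields
\begin{equation}\label{eq:proxy}
\E_h[\psi(W-\delta)]=o(T^{-c}).
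\end{equation}

\emph{Step 3: the covariance of the proxy with $S$.} Let $\varphi(z)=\E_0e^{z(X_1-\mu_k)}$, which is an entire function. Choose $r\in(0,h_0]$ such that $|\varphi|\ge1/2$ on the disc $|z|\le3r$, and set
\[
g_T(z)=\varphi(z)^{-m}\,\E_0[We^{zS}]-\mu_k-\frac{\varphi'(z)}{\varphi(z)}.
\]
We have $|\E_0[We^{zS}]|\le(\E_0W^2)^{1/2}\varphi(2\operatorname{Re}z)^{m/2}$ and $m=O(\log T)$. So $|g_T|\le T^C$ on the disc, for some $C$ and all large $T$.

For real $h$ we have $g_T(h)=\E_hW-\mu_k(h)$, because $W$ uses only $m$ rewards of arm $k$. This is $o(T^{-c})$ for each $h\in[-r,r]$, by \eqref{eq:proxy} with $\psi=1$ and the bias hypothesis for $\pi$. Since $\varphi'(0)=0$ and $\varphi''(0)=\sigma_k^2$, Lemma~\ref{lem:analytic} gives
\begin{equation}\label{eq:cov}
\E_0[WS]-\sigma_k^2=g_T'(0)\to0 .
\end{equation}

\emph{Step 4: back to the estimator.} Let $\tilde S$ be $S$ clipped to $[-q,q]$. Apply \eqref{eq:proxy} at $h=0$ with $\psi=1$ and with $\psi=\frac12-\frac{\tilde S}{2q}$. This gives $\E_0[\tilde S(W-\delta)]=o(qT^{-c})\to0$.

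Since $\PR_0(|S|>q)\le2e^{-q^2/(2m)}$, the norm $\|S-\tilde S\|_2$ decays faster than every power of $T$. Also $\|W-\delta\|_2=O(T^{\gamma/2})$. Hence $\E_0[S(W-\delta)]\to0$, and \eqref{eq:cov} shows that $\Cov(\delta,S)\to\sigma_k^2$. As $\Var S=m\sigma_k^2$, the Cauchy--Schwarz inequality gives
\[
\liminf_{T\to\infty}\ \log T\cdot\Var(\delta)\ge\lim_{T\to\infty}\frac{\sigma_k^2\log T}{m}=\frac{\sigma_k^2d}{\alpha-\gamma}.
\]
Letting $d\uparrow D_k$ and $\gamma\uparrow\beta$ proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:analytic}}

\begin{proof}
We use two inequalities for a real polynomial $f$ of degree at most $n$ on $I=[-r,r]$; see \cite[Section 5.1]{be}. Markov's inequality states that $\sup_I|f'|\le(n^2/r)\sup_I|f|$. The Remez inequality implies that, if $|f|\le b$ on a subset of $I$ of measure at least $(1-\epsilon)|I|$ with $0\le\epsilon<1$, then
\[
\sup_I|f|\le b\Big(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Big)^n .
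\]

Let $f_T$ be the Taylor polynomial of $g_T$ at zero of degree $n=\lceil(C+1)\log T\rceil$. Cauchy's estimates give $|g_T-f_T|\le T^C3^{-n}\le1/T$ on $I$. By dominated convergence, the set $\{h\in I:|g_T(h)|>T^{-c}\}$ has measure $\epsilon_T|I|$ with $\epsilon_T\to0$. Outside this set $|f_T|\le2T^{-c}$.

Since $n=O(\log T)$, the Remez inequality gives $\sup_I|f_T|\le T^{-c+o(1)}$. Markov's inequality then gives $g_T'(0)=f_T'(0)\to0$.
\end{proof}

\end{document}
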